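\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Cooperation in lot-sizing problems with setups shared across periods: exact and approximate stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study firms that pool their orders for a single product in an uncapacitated lot-sizing model with heterogeneous costs, where holding and backlogging costs are linear. Guardiola, Meca and Puerto proved that the resulting game has a nonempty core when every setup cost belongs to one period. We allow, in addition, charges that are paid once for a whole interval of periods. These include start-up costs and contract fees. We prove that the core is nonempty for all demands and all values of the fixed charges if and only if the unit costs and intervals of the grand coalition avoid one explicit configuration of four order options. The condition holds in the earlier model. It also holds for arbitrary start-up costs if the grand coalition has no speculative motive for holding, or none for backlogging. Under this condition a core allocation can be computed in polynomial time. Without it, the same method recovers at least one half of the total cost while charging no coalition more than its own cost, and no method can guarantee more than two thirds.
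\end{abstract}

\section{Introduction}

Firms that order together save on setups, and their agreement lasts only if they can divide the bill so that no group prefers to leave. In the classical lot-sizing model each setup belongs to a single period. Many fixed costs do not behave in this way. A machine that has been started can be kept running, part of a setup may carry over to the next period, and a supplier may charge one fee for all the orders of a season. This paper asks when cooperation remains stable under such costs.

Van den Heuvel et al. (2007) introduced economic lot-sizing games and proved that their core is nonempty, for common costs and no backlogging. Guardiola et al. (2009) treated heterogeneous costs and backlogging, without setups. Guardiola et al. (2021a) combined both models in the class of setup-inventory games (SI-games), in which a coalition operates at the lowest costs of its members. Their main result, Theorem 3.3 of that paper, states that every SI-game is balanced. Allocations based on unit prices for these games are studied in Guardiola et al. (2021b).

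Chen and Zhang (2016) allow concave ordering costs, with linear holding and backlogging costs, and compute a core allocation in polynomial time by duality. Gopaladesikan et al. (2012) give a primal-dual algorithm for concave ordering costs, and Toriello and Uhan (2014) obtain allocations that remain stable over time. Related results for facility location on trees and lines are due to Kolen (1983) and Goemans and Skutella (2004). In all these results the fixed cost is a sum of separate terms, one for each order or facility.

Setups that link periods are well studied as optimization problems. Karmarkar et al. (1987) consider start-up and reservation costs. Strong formulations are given by Wolsey (1989) and van Hoesel et al. (1994) without backlogging, and by Agra and Constantino (1999) with backlogging and Wagner--Whitin costs. To our knowledge, the cores of the corresponding games have not been studied.

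In this paper we add \emph{window charges} to SI-games. A window is an interval of periods, and its charge is paid once if at least one order is placed in it. Windows may overlap arbitrarily. We also allow several order options in a period, which accounts for concave ordering costs.

Our first contribution is an exact description of how far the theorem of Guardiola et al. (2021a) extends to this model. For given unit costs and windows, all the associated games are balanced if and only if there is no \emph{conflict}, a configuration of four options around one window (Theorem \ref{th:main}). Conflicts cannot occur without windows, so the result contains that theorem and the nonemptiness of the core for concave ordering costs. As in Van den Heuvel et al. (2007) and Guardiola et al. (2021a), the proof recombines the plans of a balanced collection into plans for the grand coalition. The new difficulty is that separating two orders of one plan may cause a window charge to be paid twice.

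Second, we compute in polynomial time unit prices that give a core allocation whenever there is no conflict (Theorem \ref{th:owen}). Third, we show that the same prices recover at least half of the total cost in every game of the class (Theorem \ref{th:half}). The best possible fraction is at most $2/3$ (Proposition \ref{pr:upper}); we do not determine it exactly.

\section{Model}

There are $T$ periods. We write $[\alpha,\beta]=\{\alpha,\ldots,\beta\}$ and $[T]=[1,T]$. Demand $d=(d_1,\ldots,d_T)$ is a nonnegative integer vector. It may be served on time, from stock or with delay, and there is no initial or final stock or backlog. A \emph{technology} consists of the following data, where all costs are finite and nonnegative:

\begin{itemize}
\item a finite nonempty set $O$ of \emph{order options}, each $o\in O$ having a date $\tau(o)\in[T]$, a unit price $p_o$ and a setup cost $k_o$;
\item unit costs $h_t$ and $b_t$ for stock and backlog at the end of each period $t<T$;
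\item a family $\mathcal I$ of intervals of periods, the \emph{windows}, with a charge $f_I$ for each $I\in\mathcal I$.
\end{itemize}

All these data except the values of $k$ and $f$ form the \emph{structure} of the technology. Serving one unit in period $t$ from option $o$ costs
\[
a(o,t)=\begin{cases}
p_o+\sum_{s=\tau(o)}^{t-1}h_s & \text{if }\tau(o)\le t,\\[2pt]
p_o+\sum_{s=t}^{\tau(o)-1}b_s & \text{if }\tau(o)>t.
\end{cases}
\]
A \emph{plan} is a set $Y\subseteq O$. It \emph{meets} a window if one of its options is dated in that window. Put
\[
a(Y,t)=\min_{o\in Y}a(o,t),\qquad F(Y)=\sum_{o\in Y}k_o+\sum_{I\in\mathcal I:\ Y\text{ meets }I}f_I,
\]
with $a(\emptyset,t)=\infty$ and $0\cdot\infty=0$. Since there are no capacities, the optimal cost is
\[
V(d)=\min_{Y\subseteq O}\Big\{F(Y)+\sum_{t=1}^T d_t\,a(Y,t)\Big\}.
\]

With one option per period and no windows, this is the problem that defines SI-games. On a finite set of positive integers, a nonnegative nondecreasing concave ordering cost is a minimum of finitely many functions $k+pq$ of the quantity $q$, with $k,p\ge0$. It is therefore represented by several options with the same date.

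We shall often use the following consequence of the definition of $a$.

\begin{itemize}
\item[(M)] If $\tau(o)\le\tau(o')$, then $a(o,t)-a(o',t)$ is constant for $t\le\tau(o)$ and for $t\ge\tau(o')$, and in between it increases by $h_t+b_t$ from $t$ to $t+1$. In particular, for any two options $o,o'$, the difference $a(o',t)-a(o,t)$ does not decrease when $t$ moves towards $\tau(o)$.
\end{itemize}

The next lemma identifies the fixed costs that windows can express.

\begin{lemma}\label{le:windows}
Let $G$ be a function on the subsets of $[T]$ with $G(\emptyset)=0$. There are charges $f_I\ge0$ on the intervals with $G(A)=\sum_{I\cap A\ne\emptyset}f_I$ if and only if $G$ is nondecreasing, submodular, and of the form $G(A)=\sum\kappa(s,s')$, where the sum runs over the pairs $s<s'$ of consecutive elements of $A\cup\{0,T+1\}$.
\end{lemma}

\begin{proof}
A sum of window charges is nondecreasing and submodular, and we can take for $\kappa(s,s')$ the total charge of the windows that contain $s'$ but not $s$.

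Conversely, let $\Delta(J)=G([T])-G([T]\setminus J)$ for every interval $J$, possibly empty, and define
\[
f_{[\alpha,\beta]}=\Delta([\alpha,\beta])-\Delta([\alpha+1,\beta])-\Delta([\alpha,\beta-1])+\Delta([\alpha+1,\beta-1]).
\]
This is nonnegative, by monotonicity if $\alpha=\beta$ and by submodularity otherwise. Telescoping gives $\Delta(J)=\sum_{I\subseteq J}f_I$. The form of $G$ implies that $G([T])-G(A)$ is the sum of $\Delta(J)$ over the maximal intervals $J$ of $[T]\setminus A$. Hence $G([T])-G(A)=\sum_{I\cap A=\emptyset}f_I$. Taking $A=\emptyset$ shows that $G([T])=\sum_If_I$, and the formula follows.
\end{proof}

The main example is the model with \emph{start-up costs}. A machine must be on whenever an order is placed. Keeping it on in period $t$ costs $e_t\ge0$, and switching it on costs $g_t\ge0$. The cheapest way to order in the periods of $A$ costs
\[
G(A)=\min_{A\subseteq B\subseteq[T]}\Big\{\sum_{t\in B}e_t+\sum_{t\in B,\ t-1\notin B}g_t\Big\}.
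\]
Clearly $G$ is nondecreasing and $G(\emptyset)=0$. The expression in braces is submodular in $B$, so taking the union and intersection of two minimizers shows that $G$ is submodular. The minimization also splits into independent problems between consecutive elements of $A\cup\{0,T+1\}$. Thus start-up costs are window charges, and the proof above computes these charges in polynomial time.

In the other direction, charges on pairwise disjoint windows are start-up costs. For each window $I=[\alpha,\beta]$ set $e_\alpha=g_{\alpha+1}=\cdots=g_\beta=f_I$, and let all other $e_t$ and $g_t$ be zero.

\section{Cooperation in lot-sizing with window charges}

A \emph{window setup-inventory situation} (WSI-situation) consists of a finite set $N$ of firms, a demand vector $d^i$ for each firm, and a technology with optimal cost function $V^S$ for each nonempty coalition $S$. We require only that enlarging a coalition does not worsen its technology:
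\begin{equation}\label{eq:share}
V^R(d)\le V^S(d)\qquad\text{for all }\emptyset\ne S\subseteq R\subseteq N\text{ and all }d.
\end{equation}
This holds if each cost parameter of a coalition is the minimum over its members, as in SI-games. The parameters in question may be the window charges or the costs $e_t,g_t$. The associated \emph{WSI-game} is
\[
c(S)=V^S(d^S),\qquad d^S=\sum_{i\in S}d^i,\qquad c(\emptyset)=0.
\]
From now on $a$ and $F$ refer to the technology of $N$.

For $\omega\in\mathbb R^N$ write $\omega(S)=\sum_{i\in S}\omega_i$. For $0<\gamma\le1$, the \emph{$\gamma$-core} is the set of allocations with $\omega(S)\le c(S)$ for all $S\subseteq N$ and $\omega(N)\ge\gamma c(N)$. The \emph{core} is the $1$-core. Weights $\lambda_S\ge0$ on the nonempty coalitions are \emph{balanced} if $\sum_{S\ni i}\lambda_S=1$ for all $i$. By linear programming duality,
\begin{equation}\label{eq:BS}
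\max\{\omega(N):\omega(S)\le c(S)\text{ for all }S\}=\min\Big\{\sum_S\lambda_Sc(S):\lambda\text{ balanced}\Big\},
\end{equation}
and the minimum is attained at rational weights. The game is \emph{balanced} if this value is $c(N)$, which happens exactly when the core is nonempty (Bondareva, 1963; Shapley, 1967). It is \emph{totally balanced} if all its subgames are balanced.

Unlike SI-games, WSI-games can have an empty core.

\begin{example}\label{ex:empty}
Take five periods with one option each, $h_t=b_t=1$, and a single window $[2,4]$ with charge $1$. Prices and setup costs are
\[
\begin{array}{|c|ccccc|}\hline
t&1&2&3&4&5\\\hline
p&0&2&3&2&0\\
k&2&0&0&0&2\\\hline
\end{array}
\]
Three firms with this technology demand one unit each, in periods $2$, $3$ and $4$ respectively. Coalition $\{1,2\}$ orders in period $1$, coalition $\{2,3\}$ in period $5$, and coalition $\{1,3\}$ in periods $2$ and $4$. Each of them pays $5$. Since $c(N)=8>15/2$, the core is empty.
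\end{example}

We shall see that the pattern in this example is the only obstruction.

\begin{definition}
A quadruple of options $(x,u,v,y)$ is a \emph{frame} if some window $[\alpha,\beta]\in\mathcal I$ satisfies
\[
\tau(x)<\alpha\le\tau(u)<\tau(v)\le\beta<\tau(y),
\]
and
\begin{equation}\label{eq:frame}
a(x,\tau(u))<p_u<a(y,\tau(u)),\qquad a(y,\tau(v))<p_v<a(x,\tau(v)).
\end{equation}
A frame is a \emph{conflict} if, for some period $t$,
\begin{equation}\label{eq:conflict}
\max\{a(x,t),a(y,t)\}<\min\{a(u,t),a(v,t)\}.
\end{equation}
A structure without conflicts is \emph{conflict-free}.
\end{definition}

In a conflict, each of the plans $\{x\}$, $\{u,v\}$ and $\{y\}$ has the strictly highest unit cost in some period. Conflicts can be detected in polynomial time by enumeration. By (M), every frame satisfies
\begin{align}
&a(x,t)<a(u,t)\ \text{ for }t\ge\tau(u), &&a(y,t)<a(v,t)\ \text{ for }t\le\tau(v),\label{eq:F1}\\
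&a(u,t)<a(y,t)\ \text{ for }t\le\tau(u), &&a(v,t)<a(x,t)\ \text{ for }t\ge\tau(v).\label{eq:F2}
\end{align}
By (\ref{eq:F2}), inequality (\ref{eq:conflict}) forces $\tau(u)<t<\tau(v)$, and so does its weak version.

Two lemmas prepare the main theorem. The first breaks ties between unit costs without creating a conflict. Throughout, ``between'' includes the endpoints.

\begin{lemma}\label{le:rank}
For a conflict-free structure there are strict total orders $\prec_t$ on $O$, $t\in[T]$, such that:
\begin{itemize}
\item[(R1)] if $a(o,t)<a(o',t)$, then $o\prec_t o'$;
\item[(R2)] if $o\prec_t o'$, then $o\prec_s o'$ for all $s$ between $t$ and $\tau(o)$;
\item[(R3)] if $a(o,t)=a(o',t)$, and $\tau(o')<\tau(o)\le t$ or $t\le\tau(o)<\tau(o')$, then $o\prec_t o'$;
\item[(R4)] there is no frame $(x,u,v,y)$ and period $t$ such that both $x$ and $y$ precede both $u$ and $v$ in $\prec_t$.
\end{itemize}
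\end{lemma}

\begin{proof}
If $\tau(o)\ge t$, let $\eta_t(o)=\tau(o)$. If $\tau(o)<t$, call a frame $(x,u,v,y)$ a \emph{witness} for $(o,t)$ when
\[
\tau(u)\le\tau(o),\qquad t<\tau(v),\qquad a(u,t)=a(y,t)=a(o,t).
\]
In this case let $\eta_t(o)$ be the least value of $\tau(y)-\frac12$ over the witnesses, or $\infty$ if there is none. Note that then $\eta_t(o)>t$. Define $\prec_t$ by increasing lexicographic order of $(a(o,t),\eta_t(o),-\tau(o))$, and break the remaining ties by a fixed numbering of $O$.

Property (R1) is immediate. For (R3), the only case to check is $\tau(o')<\tau(o)<t$. Then every witness for $(o',t)$ is a witness for $(o,t)$, so $\eta_t(o)\le\eta_t(o')$ and $o\prec_to'$.

For (R2) it suffices to compare adjacent periods $s$ and $s+1$. Two options that are both dated at most $s$, or both at least $s+1$, have the same relative order in these periods, by (M), (R1), (R3) and the fixed numbering. It remains to show that if $\tau(o)\le s<\tau(o')$ and $o\prec_{s+1}o'$, then $o\prec_so'$. The contrapositive covers a move towards $\tau(o')$. We have
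\[
a(o',s)-a(o,s)=a(o',s+1)-a(o,s+1)+h_s+b_s\ge0,
\]
so we are done unless $h_s=b_s=0$ and the two options tie in both periods. If $\tau(o)=s$, then $\eta_s(o)=s<\eta_s(o')$. If $\tau(o)<s$, every witness for $(o,s+1)$ is a witness for $(o,s)$, because $a(\cdot,s)=a(\cdot,s+1)$. Hence $\eta_s(o)\le\eta_{s+1}(o)<\tau(o')=\eta_s(o')$, where the second inequality is strict because $\eta_{s+1}(o)$ is not an integer. In both cases $o\prec_so'$.

Suppose that a frame $(x',u',v',y')$ violates (R4) in period $t$. Then it satisfies the weak version of (\ref{eq:conflict}), so $\tau(u')<t<\tau(v')$. By (\ref{eq:F1}), $a(x',t)<a(u',t)$ and $a(y',t)<a(v',t)$. If $a(y',t)=a(u',t)$, the frame would be a witness for $(u',t)$, giving $u'\prec_ty'$. So $a(y',t)<a(u',t)$. As the frame is not a conflict, we must have $a(x',t)=a(v',t)$. Call this value $\theta$.

Since $x'\prec_tv'$, there is a witness $(x,u,v,y)$ for $(x',t)$ with $\tau(y)\le\tau(v')$. If $[\alpha,\beta]$ is its window, then
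\begin{gather*}
\tau(x)<\alpha\le\tau(u)\le\tau(x')<\tau(u')<t,\\
t<\tau(v)\le\beta<\tau(y)\le\tau(v')<\tau(y').
\end{gather*}
Applying (\ref{eq:F1}) to both frames gives
\[
a(x,t)<\theta<a(u',t),\qquad a(y',t)<\theta<a(v,t).
\]
By (M), it follows that $a(x,\tau(u'))<p_{u'}$ and $a(y',\tau(v))<p_v$. The inequalities $p_{u'}<a(y',\tau(u'))$ and $p_v<a(x,\tau(v))$ come from the two frames. Therefore $(x,u',v,y')$ is a conflict, a contradiction.
\end{proof}

Now let $Y_1,\ldots,Y_m$ be a list of plans, at least $r$ of them nonempty. We call the indices $1,\ldots,m$ \emph{labels}. Let $\Phi_t$ be the sum of the $r$ smallest numbers among $a(Y_1,t),\ldots,a(Y_m,t)$.

Given orders that satisfy (R1) and (R2), let $o_\ell(t)$ be the first option of a nonempty $Y_\ell$ in $\prec_t$. Sort these labels by the position of $o_\ell(t)$ in $\prec_t$, and by $\ell$ when the options coincide. Let $C_t$ be the set of the first $r$ labels. By (R1),
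\begin{equation}\label{eq:Phi}
\sum_{\ell\in C_t}a(o_\ell(t),t)=\Phi_t.
\end{equation}
By (R2), an option keeps its precedence over the others as we move towards its date. This gives the following property.
\begin{itemize}
\item[(P)] If $\ell\in C_t$ and $o_\ell(t)=o$, then $\ell\in C_s$ and $o_\ell(s)=o$ for all $s$ between $t$ and $\tau(o)$.
\end{itemize}

The selection of the $r$ cheapest plans in each period follows Guardiola et al. (2021a, Lemma 3.1). They distribute the selected plans by rank. We instead keep each plan in one slot for as long as it is selected, as one keeps a page in a cache, and we control which plan replaces it.

\begin{lemma}\label{le:recombine}
Suppose that the structure is conflict-free and that at least $r$ of the plans $Y_1,\ldots,Y_m$ are nonempty. Then there are plans $X_1,\ldots,X_r$ with
\[
\sum_{j=1}^ra(X_j,t)\le\Phi_t\quad\text{for all }t,\qquad\sum_{j=1}^rF(X_j)\le\sum_{\ell=1}^mF(Y_\ell).
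\]
\end{lemma}

\begin{proof}
\emph{Step 1: redundant options.} Delete options from the plans, one at a time, as long as this changes no $\Phi_t$. Fixed costs do not increase. Afterwards:
\begin{itemize}
\item[(D)] If $u\in Y_\ell$, at most $r-1$ labels $\ell'\ne\ell$ satisfy $a(Y_{\ell'},\tau(u))\le p_u$.
\end{itemize}
Indeed, by (M) each such label satisfies $a(Y_{\ell'},t)\le a(u,t)$ for all $t$. If there were $r$ of them, $u$ could be deleted from $Y_\ell$.

\emph{Step 2: construction.} Define $C_t$ for the reduced plans, using the orders of Lemma \ref{le:rank}. Place the labels of $C_1$ in $r$ slots. A label that belongs to both $C_t$ and $C_{t+1}$ keeps its slot. List the labels of $C_t\setminus C_{t+1}$ by nonincreasing $\tau(o_\ell(t))$, and those of $C_{t+1}\setminus C_t$ by nondecreasing $\tau(o_\ell(t+1))$. Each label of the second list takes the slot of the label in the same position of the first list.

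A slot occupied by $\ell$ in period $t$ \emph{uses} the option $o_\ell(t)$. Let $X_j$ be the set of options used by slot $j$. The first inequality of the lemma follows from (\ref{eq:Phi}). By (P), a slot that uses $o$ does so in period $\tau(o)$, when different slots have different occupants. So $o$ belongs to no more of the $X_j$ than of the $Y_\ell$. It remains to show that each window is met by no more of the $X_j$ than of the $Y_\ell$.

\emph{Step 3: the slots that meet a window.} Fix a window $I=[\alpha,\beta]$ and a slot $j$. By (P), the periods of $I$ in which $j$ uses an option dated before $\alpha$ form an initial segment of $I$. Those in which it uses an option dated after $\beta$ form a final segment. The remaining periods form an interval $J_j^0$, which is nonempty exactly when $X_j$ meets $I$. In that case extend $J_j^0$ in both directions within $I$ for as long as the occupant does not change, and call the result $J_j$. Throughout $J_j$, the plan of the occupant meets $I$. Hence the required count holds if all the intervals $J_j$ have a common period.

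Suppose that they do not. Then some $J_i$ ends in a period $t$ and some $J_j$ starts in a period $t'+1$, with $\alpha\le t\le t'<\beta$. Let slot $i$ use $u$ in $t$ and $y$ in $t+1$, and let slot $j$ use $x$ in $t'$ and $v$ in $t'+1$. The occupant changes at both transitions, so (P) gives $\tau(u)\le t$ and $\tau(v)\ge t'+1$. Together with the description of the segments, this yields
\[
\tau(x)<\alpha\le\tau(u)\le t\le t'<\tau(v)\le\beta<\tau(y).
\]
If $t=t'$, then $\tau(u)>\tau(x)$ and the replacement rule give $\tau(y)\le\tau(v)$, which is false. So $s:=t+1$ satisfies $\tau(u)<s\le t'<\tau(v)$.

\emph{Step 4: a contradiction with (R4).} By (P), slot $j$ uses $x$ and slot $i$ uses $y$ in both periods $s$ and $t'$. The label that left slot $i$ is not in $C_s$, and its plan contains $u$. Hence $x,y\prec_su$. The label that enters slot $j$ is not in $C_{t'}$, and its plan contains $v$. Hence $x,y\prec_{t'}v$. By (R2) we get $x\prec_sv$. Also $y\prec_sv$, because $v\prec_sy$ would imply $v\prec_{t'}y$. Thus both $x$ and $y$ precede both $u$ and $v$ in $\prec_s$.

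We finish by checking (\ref{eq:frame}). By (R1) and (R3), $a(x,s)<a(u,s)$ and $a(y,s)<a(v,s)$. By (M), $a(x,\tau(u))<p_u$ and $a(y,\tau(v))<p_v$.

Next let $\ell$ and $\ell'$ occupy slot $i$ in periods $t$ and $t+1$. Since $\ell\in C_t$ and $\ell'\notin C_t$,
\[
a(u,t)\le a(Y_{\ell'},t)\le a(y,t).
\]
Suppose that $a(y,\tau(u))\le p_u$. Then (M) forces equality in these inequalities, and all holding and backlogging costs in $[\tau(u),t-1]$ are zero. So $a(\cdot,t)=a(\cdot,\tau(u))$. The label $\ell'$ and the $r-1$ labels of $C_t\setminus\{\ell\}$ then have unit cost at most $p_u$ in period $\tau(u)$, contrary to (D). Hence $p_u<a(y,\tau(u))$. The same argument with time reversed, applied to slot $j$ and $C_{t'+1}$, gives $p_v<a(x,\tau(v))$.

So $(x,u,v,y)$ is a frame that violates (R4) in period $s$. This contradiction completes the proof.
\end{proof}

\begin{example}
Take four periods with one option each, named by its date. Let $p=0$, $h=b=(1,3,1)$ and $\mathcal I=\{[2,3]\}$. For $r=2$ and the plans $Y_1=\{1\}$, $Y_2=\{2,3\}$, $Y_3=\{4\}$, we get $C_1=C_2=\{1,2\}$ and $C_3=C_4=\{2,3\}$. The construction returns $\{1,4\}$ and $\{2,3\}$. The plans $\{1,3\}$ and $\{2,4\}$ have the same total unit cost in every period, but they pay the window charge twice.
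\end{example}

\begin{theorem}\label{th:main}
For every structure $\Sigma$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $\Sigma$ is conflict-free.
\item[(ii)] Every WSI-game whose grand coalition has structure $\Sigma$ is balanced, whatever the number of firms, the demands, the setup costs and the window charges.
\item[(iii)] Every three-firm WSI-game in which all coalitions have the same technology, with structure $\Sigma$, is balanced.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We may assume that $d^N\ne0$. Let $\lambda$ be rational balanced weights with common denominator $r$. List each coalition $S$ exactly $r\lambda_S$ times, obtaining $S_1,\ldots,S_m$. Every firm belongs to exactly $r$ of these. Let $Y_\ell$ be an optimal plan for the demand $d^{S_\ell}$ under the technology of $N$. At least $r$ of these plans are nonempty. By (\ref{eq:share}),
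\begin{align}
r\sum_S\lambda_Sc(S)&\ge\sum_{\ell=1}^mF(Y_\ell)+\sum_{t=1}^T\sum_{i\in N}d_t^i\sum_{\ell:\,i\in S_\ell}a(Y_\ell,t)\notag\\
&\ge\sum_{\ell=1}^mF(Y_\ell)+\sum_{t=1}^Td_t^N\Phi_t.\label{eq:count}
\end{align}
By Lemma \ref{le:recombine}, the last expression is at least
\[
\sum_{j=1}^r\Big(F(X_j)+\sum_{t=1}^Td_t^Na(X_j,t)\Big)\ge r\,c(N).
\]

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $(x,u,v,y)$ be a conflict with window $I$ and period $t$. Put
\[
(t_1,t_2,t_3)=(\tau(u),t,\tau(v)),\qquad P_1=\{y\},\quad P_2=\{u,v\},\quad P_3=\{x\}.
\]
Let $A_{ij}=a(P_j,t_i)$ and $\mu_i=\max_{j\ne i}A_{ij}$. By (\ref{eq:frame}) and (\ref{eq:conflict}), $A_{ii}>\mu_i$. Choose a positive integer $D$ with $D(A_{ii}-\mu_i)\ge1$ for all $i$, and let firm $i$ demand $D$ units in period $t_i$ and nothing else. Define
\[
W=D(\mu_1+\mu_2+\mu_3),\qquad K_j=1+D\sum_{i\ne j}(\mu_i-A_{ij}).
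\]
Set $k_y=K_1$, $f_I=K_2$, $k_x=K_3$ and $k_u=k_v=0$. Give all other windows charge zero and all other options setup cost $W+2$.

Using $P_j$, coalition $N\setminus\{j\}$ pays $W+1$. We claim that $c(N)\ge W+2$. A plan that contains one of $u,v$ can include the other for free, so it suffices to consider the plans $\bigcup_{j\in J}P_j$ with $\emptyset\ne J\subseteq\{1,2,3\}$. If $J=\{j\}$, the cost is $W+1+D(A_{jj}-\mu_j)\ge W+2$. If $|J|\ge2$, then
\[
\min_{j\in J}A_{ij}\ge\mu_i-\sum_{j\in J\setminus\{i\}}(\mu_i-A_{ij})\qquad\text{for every }i,
\]
so the cost is at least $W+|J|$. This proves the claim. Weights $1/2$ on the three pairs are balanced and give a value of at most $W+3/2$ in (\ref{eq:BS}), once the cost of each pair is counted exactly: using $P_j$, coalition $N\setminus\{j\}$ in fact pays only
\[
K_j+D\sum_{i\ne j}A_{ij}=1+D\sum_{i\ne j}\mu_i=W+1-D\mu_j,
\]
so that $W+1$ above is an upper bound, and these three amounts add up to $2W+3$. Hence the game is not balanced.
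\end{proof}

A structure has a \emph{speculative motive for holding} if $a(x,\tau(u))<p_u$ for some options with $\tau(x)<\tau(u)$. It has one \emph{for backlogging} if $a(y,\tau(v))<p_v$ for some options with $\tau(v)<\tau(y)$.

\begin{corollary}\label{co:cases}
A WSI-game is balanced if the structure of the grand coalition satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] every window has at most two periods, or contains period $1$ or period $T$;
\item[(b)] there is no speculative motive for holding;
\item[(c)] there is no speculative motive for backlogging.
\end{itemize}
If the structure of every coalition satisfies one of them, the game is totally balanced.
\end{corollary}

\begin{proof}
A conflict requires both speculative motives. Its window contains the three periods $\tau(u)<t<\tau(v)$ and contains neither $1$ nor $T$. Now apply Theorem \ref{th:main} to the game and to its subgames, which are again WSI-games.
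\end{proof}

Case (a) puts no restriction on the unit costs. With no windows and one option per period, it is the theorem of Guardiola et al. (2021a). It also covers a carry-over discount $\delta_t\ge0$ for ordering in both $t$ and $t+1$, provided that $\delta_{t-1}+\delta_t$ does not exceed the setup cost of period $t$. To see this, put $f_{[t,t+1]}=\delta_t$ and subtract $\delta_{t-1}+\delta_t$ from that setup cost, with $\delta_0=\delta_T=0$.

Cases (b) and (c) put no restriction on the windows, so they allow arbitrary start-up costs. If ordering in period $1$ is possible, a ban on backlogging amounts to a large backlogging cost and falls under (c), for any prices.

\section{Owen-type points}

We now compute core allocations. Following Owen (1975) and Chen and Zhang (2016), we charge a price for each unit of demand. Let $U=\{t:d_t^N>0\}$, which we assume to be nonempty, and write $z^+=\max\{z,0\}$. Consider the problem
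\begin{equation}\label{eq:LP}
\begin{aligned}
\max_{\pi\in\mathbb R_+^U}\quad&\sum_{t\in U}d_t^N\pi_t\\
\text{s.t.}\quad&\sum_{t\in U}d_t^N\big(\pi_t-a(Y,t)\big)^+\le F(Y)\qquad\text{for all }\emptyset\ne Y\subseteq O.
\end{aligned}
\end{equation}
It is a linear program over a nonempty polytope, because the constraint for $Y$ is equivalent to
\begin{equation}\label{eq:linear}
\sum_{t\in R}d_t^N\pi_t\le F(Y)+\sum_{t\in R}d_t^Na(Y,t)\qquad\text{for all }R\subseteq U.
\end{equation}
An \emph{Owen-type point} is an allocation $\omega_i=\sum_{t\in U}\pi_td_t^i$, where $\pi$ is optimal for (\ref{eq:LP}).

The \emph{period game} is the WSI-game with player set $U$ in which player $t$ demands $d_t^N$ units in period $t$ and all coalitions have the technology of $N$. Its grand coalition has cost $c(N)$.

\begin{proposition}\label{pr:prices}
In every WSI-game, an Owen-type point $\omega$ satisfies $\omega(S)\le c(S)$ for all $S\subseteq N$. Moreover, $\omega(N)$ equals the value of (\ref{eq:BS}) for the period game.
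\end{proposition}

\begin{proof}
If $d^S=0$, then $\omega(S)=c(S)=0$. Otherwise let $Y$ be optimal for $d^S$ under the technology of $N$. Then
\[
\sum_{t\in U}d_t^S\big(\pi_t-a(Y,t)\big)\le\sum_{t\in U}d_t^N\big(\pi_t-a(Y,t)\big)^+\le F(Y),
\]
so $\omega(S)\le V^N(d^S)\le c(S)$.

The inequalities (\ref{eq:linear}) say exactly that the allocation $(d_t^N\pi_t)_{t\in U}$ charges no coalition of the period game more than its cost. The restriction $\pi\ge0$ does not affect the optimum, since negative prices can be raised to zero without changing the left-hand sides in (\ref{eq:LP}).
\end{proof}

\begin{theorem}\label{th:owen}
Suppose that the technology of $N$ has rational costs and that its options and windows are listed explicitly. Then an Owen-type point can be computed in time polynomial in the size of this technology and of the demands. If the structure of $N$ is conflict-free, every Owen-type point belongs to the core.
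\end{theorem}

\begin{proof}
The last statement follows from Proposition \ref{pr:prices} and Theorem \ref{th:main}, applied to the period game.

A linear function can be optimized in polynomial time over a rational polytope whose defining inequalities have polynomial size and can be separated in polynomial time (Gr\"otschel et al., 1988). So it suffices, given $\pi\ge0$, to minimize
\[
H(Y)=F(Y)-\sum_{t\in U}d_t^N\big(\pi_t-a(Y,t)\big)^+
\]
over nonempty plans. If $H(Y)<0$, then (\ref{eq:linear}) is violated for $R=\{t\in U:\pi_t>a(Y,t)\}$.

Take a minimizer $Y$ that is minimal under inclusion. Each $o\in Y$ is the unique cheapest option of $Y$ in some period, and hence in period $\tau(o)$, by (M). So the options of $Y$ have distinct dates. By (M) again, each period $t$ is served most cheaply by one of its \emph{neighbours}, namely the last option dated at most $t$ and the first one dated after $t$, when they exist.

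For any nonempty sequence $o_1,\ldots,o_n$ with increasing dates, define its length as $H$ with each period restricted to its neighbours. The length is at least $H(\{o_1,\ldots,o_n\})$, with equality for $Y$. Assign to $o_j$ its setup cost and the charges of the windows that contain $\tau(o_j)$ but, if $j>1$, not $\tau(o_{j-1})$. The length is then a sum of terms that depend on $o_1$, on consecutive pairs, and on $o_n$. Its minimum is found by a shortest path computation in an acyclic graph with $|O|+2$ nodes.
\end{proof}

\section{Conflicts and approximate stability}

We turn to arbitrary structures. Lemma \ref{le:recombine} fails for them, as Example \ref{ex:empty} shows, but half as many plans can always be formed.

\begin{lemma}\label{le:half}
Consider any technology, let $r=2q$, and suppose that at least $r$ of the plans $Y_1,\ldots,Y_m$ are nonempty. Let $\Phi_t$ again be the sum of the $r$ smallest values $a(Y_\ell,t)$. Then there are plans $X_1,\ldots,X_q$ with
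\[
\sum_{j=1}^qa(X_j,t)\le\Phi_t\quad\text{for all }t,\qquad\sum_{j=1}^qF(X_j)\le\sum_{\ell=1}^mF(Y_\ell).
\]
\end{lemma}

\begin{proof}
Order the options by $a(\cdot,t)$, breaking ties by a fixed numbering. These orders satisfy (R1) and, by (M), also (R2). So $C_t$ is defined, and (\ref{eq:Phi}) and (P) hold.

Call a pair $(\ell,o)$ \emph{active} in $t$ if $\ell\in C_t$ and $o_\ell(t)=o$. A pair that is active in some period is a \emph{lot}, with label $\ell$ and date $\tau(o)$. By (P), the active periods of a lot form an interval that contains its date. The last of them is its \emph{expiry}. In each period exactly $2q$ lots are active, and their labels are distinct.

We distribute lots among $q$ buyers. A lot that is taken is delivered on its date and is \emph{pending} until then. A buyer \emph{owns} the label of the last lot delivered to it. Its \emph{reach} is the largest expiry of the lots it has taken, initially $0$. For $t=1,\ldots,T$ do the following.

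\begin{enumerate}
\item Each buyer with reach less than $t$, in turn, takes a lot that is active in $t$, has not been taken, is dated at least $t$, and whose label is not owned by another buyer.
\item Pending lots dated $t$ are delivered.
\item The untaken lots dated $t$ are examined one at a time. If the label of the lot has an owner, the owner takes it. Otherwise a buyer of smallest reach takes it, provided that this reach is less than the expiry of the lot. If neither rule applies, the lot is discarded. A lot taken in this step is delivered at once.
\end{enumerate}

\emph{No label ever has two owners.} Step 3 preserves this property. Consider a lot $(\ell,o)$ delivered in Step 2 and taken in period $t_0\le\tau(o)$. When it was taken, no other buyer owned $\ell$. It is active throughout $[t_0,\tau(o)]$, so no other lot with label $\ell$ is dated in this interval. Hence no other buyer has acquired $\ell$ in the meantime.

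\emph{Step 1 can always be carried out.} Suppose that buyer $j$ needs a lot in period $t$. Its reach has always been less than $t$, so no lot active in $t$ has been discarded. In particular, those dated before $t$ have all been taken. Thus a lot active in $t$ is unavailable only if some buyer $i\ne j$ has taken it or owns its label. We show that each $i\ne j$ accounts for at most two labels in this way.

If the reach of $i$ is less than $t$, it has taken no lot active in $t$, and it owns at most one label. Otherwise consider the moment just after its reach first became at least $t$, including the immediate delivery if this happened in Step 3. A buyer has at most one pending lot, because a pending lot has not expired and so excludes the buyer from Step 1. Let $\Lambda$ consist of the label that $i$ owns at that moment and the label of its pending lot, when these exist. The lot that raised the reach has its label in $\Lambda$, and all lots taken earlier by $i$ expire before $t$.

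From that moment until the present one, $i$ takes nothing in Step 1, and its reach exceeds that of $j$. So it takes only lots whose label it owns. Consequently the label owned by $i$, and the labels of all its lots active in $t$, belong to $\Lambda$. Since $|\Lambda|\le2$, at most $2(q-1)$ of the $2q$ active lots are unavailable.

\emph{Costs.} Let $X_j$ consist of the options of the lots taken by buyer $j$. Every lot is active when it is taken. So after Step 1 of period $t$ every buyer has a lot active in $t$. These lots are distinct and unit costs are nonnegative, so (\ref{eq:Phi}) gives the first inequality.

Each lot is taken at most once, so an option belongs to no more of the $X_j$ than of the $Y_\ell$. Finally, suppose that $X_j$ meets the window $I=[\alpha,\beta]$. At the end of period $\beta$, the last lot delivered to $j$ is dated in $I$, so $j$ owns a label whose plan meets $I$. Different buyers own different labels. Hence $I$ is met by no more of the $X_j$ than of the $Y_\ell$.
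\end{proof}

\begin{theorem}\label{th:half}
In every WSI-game, every Owen-type point belongs to the $\frac12$-core.
\end{theorem}

\begin{proof}
Take rational balanced weights for the period game, with an even common denominator $r=2q$. The derivation of (\ref{eq:count}) did not use the absence of conflicts. By Lemma \ref{le:half}, its right-hand side is at least $q\,c(N)$. So the value of (\ref{eq:BS}) for the period game is at least $c(N)/2$. Now apply Proposition \ref{pr:prices}.
\end{proof}

The losses caused by conflicts can accumulate along the horizon.

\begin{proposition}\label{pr:upper}
For every $\gamma>2/3$ there is a WSI-game with empty $\gamma$-core. All its coalitions have the same technology, with at most one option per period and pairwise disjoint windows. In particular, it is a game with start-up costs.
\end{proposition}

\begin{proof}
Let $n\ge2$ and $M=n^2$. For $j=0,\ldots,n$, block $j$ consists of the periods $4j+1,\ldots,4j+4$ and has three options:
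\[
\begin{array}{|c|ccc|}\hline
&u_j&v_j&y_j\\\hline
\text{date}&4j+1&4j+3&4j+4\\
\text{price}&M^{2j}&M^{2j}&0\\
\text{setup cost}&0&0&1\\\hline
\end{array}
\]
It also has the window $[4j+1,4j+3]$, with charge $1$. Let $b_{4j+1}=M^{2j+1}$ and $h_{4j+2}=M^{2j+3}$, and let all other holding and backlogging costs be zero.

For $j=1,\ldots,n$, firm $j'$ demands $nM^{-2j-1}$ units in period $4j+1$, and firm $j''$ demands $nM^{-2j}$ units in period $4j+2$. Multiplying all demands and fixed costs by $M^{2n+1}$ makes the demands integer and only rescales the game.

Serving $j'$ from $v_{j-1}$, $y_{j-1}$ or $u_j$ has variable cost at most $n/M$. Any other option incurs $h_{4j-2}$ or $b_{4j+1}$, and so costs at least $n$. Serving $j''$ from $v_{j-1}$, $y_{j-1}$ or $y_j$ has variable cost at most $n/M$. Any other option has price at least $M^{2j}$ or incurs $h_{4j-2}$ or $b_{4j+5}$, and so costs at least $n$.

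Suppose that a plan for $N$ costs less than $n$. Then it serves each firm from one of the three options listed for that firm. If it pays no fixed cost in block $j-1$, it must contain $u_j$ and $y_j$, and so it pays $2$ in block $j$. Its fixed cost over the $n+1$ blocks is therefore at least $n$, a contradiction. Hence $c(N)\ge n$.

For $j=0,\ldots,n$ consider the coalitions
\[
\{j',(j+1)',(j+1)''\}\qquad\text{and}\qquad\{j'',(j+1)',(j+1)''\},
\]
omitting firms that do not exist. With the plans $\{u_j,v_j\}$ and $\{y_j\}$, respectively, each of them pays at most $1+3n/M$. Every firm appears exactly three times in this list. So if $\omega(S)\le c(S)$ for all $S$, then
\[
\frac{\omega(N)}{c(N)}\le\frac23\Big(1+\frac1n\Big)\Big(1+\frac3n\Big),
\]
which is less than $\gamma$ for large $n$.
\end{proof}

\section{Concluding Remarks}

The balancedness of SI-games extends to setups shared across periods, for all demands and fixed charges, precisely when the structure of the grand coalition has no conflict. A conflict needs a window of at least three periods together with speculative motives for both holding and backlogging. Without conflicts, unit prices computed in polynomial time give a core allocation. With them, the same prices recover at least half of the cost.

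Two questions remain open. The first is the largest $\gamma$ for which every WSI-game has a nonempty $\gamma$-core; we have shown that it lies between $1/2$ and $2/3$. The second is the complexity of deciding whether a given game with conflicts has a nonempty core when firms have demand in several periods.

\end{document}
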